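\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Fb}{\mathbb F}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\hist}{\operatorname{hist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Unif}{\operatorname{Unif}}

\title{A Near-Linear Space Barrier for Approximating the Wasserstein Distance with Any Constant Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the memory needed to compare two data sets of $N$ points in Wasserstein (earth mover's) distance when the data may be read several times. In high dimension, two passes and polylogarithmic memory are known to give an $\widetilde O(\log N)$-approximation. For a large constant approximation factor, the best published lower bound on the memory is $\Omega(\log N)$.

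We show that no constant number of passes gives a constant factor in truly sublinear space. Fix any number of passes and any approximation factor. (1) Approximating $W_1$ on the cube of dimension at most $\log_2N$, with the Hamming or the Euclidean metric, requires $N^{1-o(1)}$ bits, even if points are only inserted. (2) If points may also be deleted, the same holds for every $W_q$. (3) Estimators built from a constant number of adaptive rounds of sum-pooled features of polylogarithmic precision need $N^{1-o(1)}$ features. The exponent is optimal. These results separate optimal transport from minimum spanning tree and facility location, for which a few passes give constant factors in small space.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of the following distance with limited memory.

\begin{defn}
Let $q,\kappa\in[1,\infty)$. For multisets $A=\{a_1,\dots,a_N\}$ and $B=\{b_1,\dots,b_N\}$ in $\mathbb R^d$, the $q$-Wasserstein distance over $\ell_\kappa$ is
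\[
W_{q,\kappa}(A,B)=\Big(\min_{\pi\in\mathfrak S_N}\frac1N\sum_{i=1}^N\|a_i-b_{\pi(i)}\|_\kappa^q\Big)^{1/q}.
\]
The case $q=1$ is the earth mover's distance (EMD).
\end{defn}

The distance serves as a loss for generative models \cite{ACB17} and as a similarity measure between sets of embeddings \cite{KSKW15}. In such applications the dimension is high, and large data sets are read in a few sequential passes. A basic question is whether a constant number of passes and memory $N^{1-\Omega(1)}$ suffice to estimate the distance within some constant factor. We answer it in the negative.

\begin{thm}[Informal]\label{thm-informal}
Fix any number of passes $p$ and any factor $D$. The following hold for $N$-point multisets in a cube $\{0,1\}^d$ with $d\le\log_2N$.
\begin{itemize}
\item[(1)] Every $p$-pass algorithm that $D$-approximates EMD on insertion-only streams uses $N^{1-o(1)}$ bits.
\item[(2)] The same is true of every $W_{q,\kappa}$ on streams of $O(N)$ insertions and deletions.
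\item[(3)] Every estimator that $D$-approximates EMD from $p$ adaptive rounds of sum-pooled features of polylogarithmic precision uses $N^{1-o(1)}$ features.
\end{itemize}
\end{thm}

\begin{remark}
The whole input fits in $O(N\log N)$ bits, so the exponent cannot be improved. In particular, it does not decrease as the constants $D$ and $p$ grow. Padding with zeros extends the theorem to every larger dimension.
\end{remark}

\begin{remark}
Item (3) covers DeepSets encoders \cite{ZKR17}, random-feature mean embeddings as used in compressive learning \cite{VG23}, and histograms of projections. It also covers schemes that update the features a bounded number of times after seeing their means, such as a critic trained by a bounded number of full-batch steps.
\end{remark}

\subsection{Discussions}

\noindent{\bf Algorithms and lower bounds for EMD.} Tree embeddings give an $O(d\log\Delta)$-approximation on $[\Delta]^d$ in small space \cite{Cha02,Ind04}. The factor was improved to $O(\log N\log(d\Delta))$ in \cite{AIK08}, and to $\widetilde O(\log N)$ with two passes in \cite{CJLW22}. In the plane, space $\Delta^{\epsilon}$ gives a factor $O(1/\epsilon)$ \cite{ADIW09}. The closest earlier lower bound is due to Andoni, Indyk and Krauthgamer \cite{AIK08}, building on Khot and Naor \cite{KN06}. They show that a $D$-approximation requires $\Omega(\log N/D)$ bits of two-party communication, which gives $\Omega(\log N/(pD))$ bits of memory for $p$ passes. For constant $p$ and $D$, Theorem~\ref{thm-informal} raises this from logarithmic to nearly linear.

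\medskip
\noindent{\bf The power of additional passes.} For related high-dimensional problems, passes help. The cost of a Euclidean minimum spanning tree can be approximated in space $N^{\epsilon}$ within a constant factor in one pass, and within any fixed factor above $1$ in a constant number of passes \cite{CCJ23}. Facility location has a two-pass constant-factor approximation in small space \cite{CJK22}. Polynomial one-pass lower bounds are known for the diameter in streams with deletions \cite{KPSW25,PSW26,GH26}, but a second pass removes them: one samples a point and then measures distances to it. A constant-pass linear lower bound is known for the Chamfer distance under coordinate updates \cite{FW26}, which is a different distance and a different model.

The same obstacle arises for EMD. The natural hard instance asks whether $B$ is a shuffled noisy copy of $A$ or is independent of $A$. Two passes solve it by sampling a point and searching for its partner. A multi-pass lower bound needs an instance that stays ambiguous after adaptive local exploration, and a proof that general algorithms can do no more than such exploration.

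\medskip
\noindent{\bf Ingredients from earlier work.} The quotient of the cube by a code comes from \cite{KN06,AIK08}. Our base graph is a version of the cluster tree of Kuhn, Moscibroda and Wattenhofer \cite{KMW16}. Pairs of high-girth graphs with equal local statistics and very different matching numbers were constructed in \cite{KMNT20} for a sampling lower bound. Embedding graphs into $\ell_1$ through $\mathbb Z_2$-covers goes back to \cite{AGS12,Ost12}. Random additive masks shared among many players appear in the one-pass reduction of \cite{HLY19}. We prove the versions that we need. The main new steps are the bound on adaptivity in Lemma~\ref{lem-adaptive} and the cancellation argument of Section~\ref{sec-cancel}.

\medskip
\noindent{\bf Open problems.} Our constants grow very quickly with $p$ and $D$, so the proof allows these parameters to increase only very slowly with $N$. It does not determine the best factor achievable in space $N^{0.99}$. It also leaves open whether polylogarithmically many passes give a constant factor in small space.

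\subsection{Notations}

For a finite set $\Gamma$ and a tuple $Y$ of its elements, $\hist(Y)\in\mathbb N^\Gamma$ is the vector of multiplicities. For a signed measure $\mu$, let $\|\mu\|_1=\sum_x|\mu(x)|$. By Fourier inversion, on a finite abelian group $\mathcal G$,
\begin{equation}\label{eq-fourier}
\|\mu\|_1\le|\mathcal G|\max_{\chi}\Big|\sum_x\mu(x)\chi(x)\Big|,
\end{equation}
where $\chi$ ranges over the characters.

A \emph{signed graph} is a finite graph whose vertices are positive or negative and whose edges join vertices of opposite signs. Homomorphisms and isomorphisms preserve signs. We identify an edge set $F$ with its indicator vector over $\Fb_2$ and with the graph formed by its edges. The set of its odd-degree vertices is $\partial F$. Its \emph{spread} is
\[
\spr(F)=\sum_{\text{components }Q\text{ of }F}(\operatorname{diam}Q+1).
\]
Asymptotic notation refers to $N\to\infty$. Implied constants depend only on the parameters fixed in Theorem~\ref{thm-main}.

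\section{The streaming framework}

We now specify the models and state Theorem~\ref{thm-informal} formally.

\begin{defn}
An \emph{insertion-only stream} lists the points of two $N$-point multisets $A,B\subset\{0,1\}^d$ in any order, each labeled by its multiset. A \emph{turnstile stream} consists of at most $3N$ labeled insertions and deletions, never makes a multiplicity negative, and ends with two $N$-point multisets.

A \emph{$p$-pass algorithm with $s$ bits} reads the stream $p$ times and keeps at most $s$ bits between consecutive items. Computation, a read-only random string and the position in the stream are free. The algorithm \emph{$D$-approximates} $W$ if, on every stream, its output lies in $[W,DW]$ with probability at least $2/3$.
\end{defn}

\begin{defn}
A \emph{pooled estimator} with $p$ rounds, width $w$ and precision $\beta$ works as follows. In each round it chooses a map $\phi:\{0,1\}^d\to\{-2^\beta,\dots,2^\beta\}^w$, depending on its randomness and on earlier answers. It then receives $\sum_{a\in A}\phi(a)$ and $\sum_{b\in B}\phi(b)$. Its output is any function of the answers and the randomness.
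\end{defn}

\begin{thm}\label{thm-main}
Fix an integer $p\ge1$, reals $D,q,\kappa\ge1$, and $\gamma\in(0,1)$. In each of the following cases, for every sufficiently large $N$ there is $d\le\log_2N$ for which the statement holds.
\begin{enumerate}
\item[(1)] A $p$-pass algorithm that $D$-approximates $W_{1,\kappa}$ on insertion-only streams needs more than $N^{1-\gamma}$ bits.
\item[(2)] A $p$-pass algorithm that $D$-approximates $W_{q,\kappa}$ on turnstile streams needs more than $N^{1-\gamma}$ bits.
\item[(3)] A pooled estimator with $p$ rounds that $D$-approximates $W_{1,\kappa}$ has $w(\beta+\log_2N)>N^{1-\gamma}$.
\end{enumerate}
\end{thm}

\section{Proof of Theorem~\ref{thm-main}}

The proof has three main steps.
\begin{itemize}
\item We place many random copies of a constant-size signed graph in the cube. One choice of graph gives a small transport cost. Another, with the same local statistics, gives a large one.
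\item We split the points among constantly many players and mask their inputs. A hybrid argument reduces the problem to a single copy shuffled among random decoys.
\item We expand the likelihood ratio of the single-copy problem. Local terms cancel exactly. The other terms are negligible because each round can reveal only boundedly many new neighborhoods of the copy.
\end{itemize}
Section~\ref{sec-instance} builds the instance and Section~\ref{sec-game} defines the single-copy game. Sections~\ref{sec-adaptive} and~\ref{sec-cancel} analyze the game, and Section~\ref{sec-finish} deduces the theorem. For Items (1) and (3) we set $q=1$.

\subsection{The hard distributions}\label{sec-instance}

The following lemma is proved in Appendix~\ref{app-graphs}.

\begin{lemma}\label{lem-graphs}
For every integer $t\ge1$ and every $\epsilon\in(0,1)$ there are signed graphs $G_0,G_1$ with equal numbers of vertices, equal numbers of edges, and half of their vertices positive, such that:
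\begin{enumerate}
\item[(i)] both have girth greater than $2t$;
\item[(ii)] $G_0$ has a matching that covers at least a $1-\epsilon$ fraction of its vertices;
\item[(iii)] $G_1$ has a set $V^*$ of half of its vertices such that no edge leaves $V^*$ and at least a $1-\epsilon$ fraction of $V^*$ is positive;
\item[(iv)] for every signed graph $\Phi$ without isolated vertices and with $\spr(\Phi)\le t$, the two graphs contain equally many edge sets isomorphic to $\Phi$.
\end{enumerate}
\end{lemma}

\noindent{\bf Constants.} Put $\theta=\gamma/7$ and $\zeta=q/\kappa$. On the cube, $\|x-y\|_\kappa^q$ is the $\zeta$-th power of the Hamming distance. Let $b\in(0,1/2)$ have binary entropy $\theta/2$, so that a Hamming ball of radius $bd$ has at most $2^{\theta d/2}$ points. Choose $\epsilon\in(0,1/10)$ so small that $\eta:=(2\epsilon)^\zeta+\epsilon$ satisfies
\begin{equation}\label{eq-eps}
40D^q\eta<b^\zeta.
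\end{equation}
Set
\begin{gather*}
R=2p,\qquad J=\lceil4/\theta\rceil,\qquad k=RJ,\qquad t_0=\lceil(k+2)/(\epsilon b)\rceil,\\
T_0=0,\qquad T_r=k\big(k(2T_{r-1}+1)+2t_0\big),\qquad t=T_{R+1}.
\end{gather*}
Take $G_0,G_1$ from Lemma~\ref{lem-graphs} for these $t$ and $\epsilon$. We write $G=(V,E)$ for either graph and put $K=|V|2^{|E|}$. Call half of the elements of $[K]$ positive and the rest negative. Nothing so far depends on $N$.

\medskip
\noindent{\bf The ambient group.} Let
\[
d=\Big\lfloor\frac{\log_2N}{1+2\theta}\Big\rfloor,\qquad n=\lfloor2^{(1-2\theta)d}\rfloor,\qquad m=\lfloor2^{(1-3\theta)d}\rfloor,\qquad s_0=\lceil2^{(1-4\theta)d}\rceil.
\]
Fix a subspace $C\subset\Fb_2^d$ with $|C|\le2^{\theta d}$ such that every nonzero $\alpha\in C^\perp$ has weight $|\alpha|>bd$. The span of $\lfloor\theta d\rfloor$ random vectors works for large $d$, since it fails with probability at most $2^{\theta d/2-\lfloor\theta d\rfloor}$.

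Let $\Gamma=\Fb_2^d/C$. Its characters are $x\mapsto(-1)^{\alpha\cdot x}$ with $\alpha\in C^\perp$. Let $\nu$ be the law on $\Gamma$ of the coset of a vector with independent Bernoulli$(\epsilon)$ entries. Its Fourier coefficient at $\alpha\ne0$ is $(1-2\epsilon)^{|\alpha|}\le\lambda:=2^{-\epsilon bd}$. The choice of $t_0$ gives
\begin{equation}\label{eq-tiny}
|\Gamma|^k\lambda^{t_0}\le4^{-d}.
\end{equation}

\begin{defn}\label{def-copy}
Sample independently $x_v\sim\Unif(\Gamma)$ for $v\in V$ and $\xi_e\sim\nu$ for $e\in E$. For an edge $e=uv$ put $y_e=\xi_e+x_u+x_v$. An \emph{index} is a pair $(v,w)\in V\times\Fb_2^E$, and it has the sign of $v$. Its position is
\[
X_{v,w}=x_v+\sum_{e\in E}w_ey_e.
\]
Let $\iota$ be an independent, uniformly random, sign-preserving bijection from $[K]$ to the indices. The vector $(X_{\iota(j)})_{j\in[K]}$ is a \emph{copy} of $G$. Its law on $\Gamma^K$ is denoted by $P_G$.
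\end{defn}

Under the hypothesis $\mathcal H_\sigma$, $\sigma\in\{0,1\}$, we sample $n$ independent copies of $G_\sigma$. For each $j\in[K]$ we also sample $m$ independent uniform \emph{decoys} in $\Gamma$. Let $a_j\in\mathbb N^\Gamma$ be the histogram of these decoys together with the $j$-th entries of the $n$ copies.

For $a\in\mathbb N^\Gamma$, let $[a]$ be the multiset in the cube in which every point of the coset $x$ has multiplicity $a(x)$. Let $A^*$ be the sum of the $[a_j]$ over positive $j$, and $B^*$ the sum over negative $j$. Pad each with copies of the origin up to size $N$. Write
\[
\mathsf{cost}=N\,W_{q,\kappa}(A^*,B^*)^q,\qquad M=Kn|C|/2.
\]

\begin{lemma}\label{lem-gap}
Under $\mathcal H_0$, $\mathsf{cost}\le20\eta Md^\zeta$ with probability at least $0.9$. Under $\mathcal H_1$, $\mathsf{cost}\ge b^\zeta Md^\zeta/2$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
For an edge $e=uv$ we have $X_{u,w}+X_{v,w+1_e}=\xi_e$. The matching of Lemma~\ref{lem-graphs}(ii) therefore pairs at least a $1-\epsilon$ fraction of the indices of each copy, so that paired cosets differ by a Bernoulli$(\epsilon)$ vector. That vector has weight at most $2\epsilon d$ with probability $1-o(1)$. Match paired cosets by translation, match the padding to itself, and match the remaining points arbitrarily. As $m=o(n)$, the expected cost is at most $(\eta+o(1))Md^\zeta$. Markov's inequality gives the first claim.

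Now assume $\mathcal H_1$. As a linear form in the independent variables $(x,\xi)$, the position $X_{v,w}$ has coefficient vector $1_v+\partial w$ on $x$. This vector has odd weight, so every position is uniform. If $v\in V^*$ and $v'\notin V^*$, the coefficient vector of $X_{v,w}+X_{v',w'}$ has odd weight on $V^*$, because no edge leaves $V^*$. So this difference is uniform as well.

Call a positive index over $V^*$ \emph{isolated} if its coset is at distance more than $bd$ from the origin and from all sampled cosets, except those over $V^*$ in its own copy. All the differences involved are uniform. The index thus fails to be isolated with probability at most
\[
(K(n+m)+1)\,2^{\theta d/2}/|\Gamma|=o(1).
\]
By Markov's inequality, with probability $1-o(1)$ isolated indices contribute at least $(1-2\epsilon)M$ points to $A^*$. Within distance $bd$, these can be matched only to points from negative indices over $V^*$, of which there are at most $\epsilon M$. So every matching moves at least $(1-3\epsilon)M\ge M/2$ points by more than $bd$.
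\end{proof}

\subsection{The single-copy game}\label{sec-game}

A \emph{mask} is a random $U\in\mathbb N^\Gamma$ with independent geometric entries,
\[
\Pb(U(x)=i)=(1-\varrho)\varrho^i\quad(i\ge0),\qquad\varrho=\exp(-2^{-\theta d}).
\]
Each entry has mean at most $2^{\theta d}$.

\begin{defn}\label{def-game}
Given $x\in\Gamma^K$, do the following independently for each $j\in[K]$. Let $Y_j=(Y_{j,0},\dots,Y_{j,m})$, where $Y_{j,0}=x_j$ and the other entries are independent and uniform on $\Gamma$. Let $U_j$ be an independent mask, and put $Z_j=U_j+\hist(Y_j)$. One player holds $Z_j$ and another holds $U_j$. Together they form \emph{pair $j$}.

A \emph{protocol} $\Pi$ is deterministic and has $R$ rounds. In odd rounds the holders of $Z_1,\dots,Z_K$, in this order, each write $s_0$ bits on a public board. In even rounds the holders of $U_1,\dots,U_K$ do the same. For a signed measure $\mu$ on $\Gamma^K$ put
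\[
\|\mu\|_\Pi=\sum_\tau\Big|\sum_x\mu(x)\,\Pb(\Pi\text{ has transcript }\tau\mid x)\Big|.
\]
\end{defn}

A hybrid argument will lose a factor $n\le2^d$, so we need a very small bound in this game.

\begin{prop}\label{prop-game}
Uniformly over protocols, $\|P_{G_0}-P_{G_1}\|_\Pi=O(4^{-d})$.
\end{prop}

Let $\Qb$ be the law of the game when $x$ is uniform on $\Gamma^K$. Under $\Qb$ the pairs are independent. The inputs consistent with a partial transcript $\tau$ form a product of events $\mathcal R_j(\tau)$, where $\mathcal R_j(\tau)$ depends only on $(U_j,Z_j)$. Let $\tau^r$ be the transcript after $r$ rounds, and define
\[
h_j^r(z)=|\Gamma|\,\Qb\big(Y_{j,0}=z\mid\mathcal R_j(\tau^r)\big),\qquad z\in\Gamma.
\]
Thus $h_j^0=1$ and $0\le h_j^r\le|\Gamma|$. Bayes' rule gives $\Pb(\tau^R\mid x)=\Qb(\tau^R)\prod_jh_j^R(x_j)$. Expanding the product yields
\begin{equation}\label{eq-expand}
\|\mu\|_\Pi\le\sum_{S\subset[K]}\E_\Qb\Big|\sum_x\mu(x)\prod_{j\in S}\big(h_j^R(x_j)-1\big)\Big|.
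\end{equation}
Here and below, $\E_\Qb$ averages over the transcript while the arguments $x_j$ are held fixed. Each subproduct of $\prod_jh_j^R(x_j)$ is a likelihood ratio and has mean $1$. Hence
\begin{equation}\label{eq-crude}
\E_\Qb\prod_{j\in S}\big|h_j^R(x_j)-1\big|\le\E_\Qb\prod_{j\in S}\big(h_j^R(x_j)+1\big)\le2^K.
\end{equation}

\subsection{Bounding the effect of adaptivity}\label{sec-adaptive}

Within a round, each player sees the earlier messages of that round. The masks keep the players from using this to follow a path through the copy. The reason is that the information a message can give about $x_j$ is bounded by a function fixed before the round begins. The next lemma exploits this bound.

\begin{defn}\label{def-scattered}
A random vector $X\in\Gamma^S$, $S\subset[K]$, is \emph{scattered} if the following holds for every ordered partition $S=S_1\sqcup\dots\sqcup S_R$, with empty parts allowed. There are $r\in[R]$ and $I\subset S_r$ with $|I|=J$ such that, writing $S_{<r}=S_1\cup\dots\cup S_{r-1}$,
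\[
\big\|\operatorname{Law}(X_{S_{<r}},X_I)-\operatorname{Law}(X_{S_{<r}})\otimes\Unif(\Gamma^I)\big\|_1\le4^{-d}.
\]
\end{defn}

\begin{lemma}\label{lem-adaptive}
If $X\in\Gamma^S$ is scattered, then $\E_X\E_\Qb\prod_{j\in S}|h_j^R(X_j)-1|=O(4^{-d})$.
\end{lemma}
\begin{proof}
{\bf Step 1: one message.} Let $O_j^r$ be the input of the member of pair $j$ who speaks in round $r$. It is $Z_j$ for odd $r$ and $U_j$ for even $r$. Define
\begin{align*}
g_j^r(z)&=|\Gamma|\,\Qb\big(Y_{j,0}=z\mid O_j^r,\mathcal R_j(\tau^{r-1})\big),\\
f_j^r(z)&=\min\big\{3,\ \E_\Qb\big[\,|g_j^r(z)-1|\ \big|\ \tau^{r-1}\big]\big\}.
\end{align*}
The function $f_j^r$ is determined by $\tau^{r-1}$.

Let $\tau'$ be the transcript just before pair $j$ speaks in round $r$. Given $\tau'$, the variables of pair $j$ have law $\Qb(\cdot\mid\mathcal R_j(\tau^{r-1}))$, and its message is a function of $O_j^r$. So $h_j^r(z)$ is the conditional mean of $g_j^r(z)$ given $\tau'$ and this message. Jensen's inequality and the bound $|h-1|\le h+1$ give
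\begin{equation}\label{eq-message}
\E_\Qb[h_j^r(z)\mid\tau']=h_j^{r-1}(z),\qquad
\mathbf 1_{\{h_j^{r-1}(z)\le2\}}\,\E_\Qb\big[\,|h_j^r(z)-1|\ \big|\ \tau'\big]\le f_j^r(z).
\end{equation}

Let $L=RKs_0$ be the length of the full transcript. Call $\tau^{r-1}$ \emph{good} if $\Qb(\mathcal R_j(\tau^{r-1}))\ge e^{-2L}$ for all $j$. Every other value of $\tau^{r-1}$ has probability below $e^{-2L}$, so these values have total probability at most $2^Le^{-2L}\le e^{-L}$. For good $\tau^{r-1}$, Lemma~\ref{lem-mask} gives
\begin{equation}\label{eq-mean}
\frac1{|\Gamma|}\sum_zf_j^r(z)\le\sqrt{2\delta},\qquad\delta=\frac{4L}{m+1}+2^{-\theta d}=O(2^{-\theta d}).
\end{equation}

\noindent{\bf Step 2: the round in which each point is revealed.} Fix $x\in\Gamma^S$ and omit the arguments $x_j$. For a choice of rounds $(r_j)\in[R]^S$, define
\[
\psi_j^r=\mathbf 1_{\{h_j^{r_j-1}\le2\}}\,\frac{|h_j^{r_j}-1|}{h_j^{r_j}+1}\,(h_j^r+1)\quad(r\ge r_j),\qquad
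\Psi_r=\prod_{j:\,r_j\le r}\psi_j^r.
\]
Suppose $r_j$ is the first round with $h_j^{r_j}>2$, or is $R$ if there is none. Then the indicator equals $1$, and either $r_j=R$ or the fraction is at least $1/3$. In both cases $|h_j^R-1|\le3\psi_j^R$. Therefore
\begin{equation}\label{eq-reveal}
\prod_{j\in S}|h_j^R-1|\le3^K\sum_{(r_j)\in[R]^S}\Psi_R.
\end{equation}

Fix $(r_j)$ and let $S_r=\{j:r_j=r\}$. The factor $\psi_j^r$ is determined once pair $j$ has spoken in round $r$. By \eqref{eq-message}, its conditional mean just before that message equals $\psi_j^{r-1}$ if $r_j<r$, and is at most $f_j^r$ if $r_j=r$. Both quantities depend only on $\tau^{r-1}$. Integrating out the messages of round $r$ from last to first gives
\begin{equation}\label{eq-round}
\E_\Qb[\Psi_r\mid\tau^{r-1}]\le\Psi_{r-1}\prod_{j\in S_r}f_j^r(x_j).
\end{equation}
Since $\Psi_0=1$ and $f_j^r\le3$, it follows that $\E_\Qb\Psi_r\le3^K$ for every $r$ and $x$.

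\medskip
\noindent{\bf Step 3: averaging over $X$.} Take $r$ and $I$ from Definition~\ref{def-scattered} for the partition $(S_1,\dots,S_R)$. Applying \eqref{eq-round} in rounds $R,R-1,\dots,r$ gives
\[
\E_\Qb\Psi_R\le3^K\,\E_\Qb\Big[\Psi_{r-1}\prod_{j\in I}f_j^r(x_j)\Big].
\]
The right side is a function of $(x_{S_{<r}},x_I)$ that is bounded by a constant. When we average it over $X$, we may thus replace $X_I$ by an independent uniform vector at a cost of $O(4^{-d})$.

The factor $\Psi_{r-1}$ does not depend on $x_I$. After the replacement, \eqref{eq-mean} shows that good transcripts contribute $O(\delta^{J/2})=O(4^{-d})$. The others contribute $O((|\Gamma|+1)^Ke^{-L})$, which is smaller because $L$ is exponential in $d$. The sum in \eqref{eq-reveal} has at most $R^K$ terms, so the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-game}}\label{sec-cancel}

For $F\subset E$, let \emph{model $F$} be the experiment of Definition~\ref{def-copy} with $\xi_e\sim\nu$ for $e\in F$ and $\xi_e$ uniform for $e\notin F$. Denote the resulting law on $\Gamma^K$ by $P_{G,F}$, and put
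\[
\Delta_{G,F}=\sum_{F'\subset F}(-1)^{|F\setminus F'|}P_{G,F'},\qquad\text{so that}\qquad P_G=\sum_{F\subset E}\Delta_{G,F}.
\]
In model $F$, the variables $y_e$ with $e\notin F$ are uniform, mutually independent, and independent of $x$ and of $(y_e)_{e\in F}$. The endpoints of these edges therefore play no role. Since $\iota$ is uniform, $P_{G,F}$ depends only on the isomorphism type of $F$, on $|E|$, and on the number of vertices of each sign. The same is then true of $\Delta_{G,F}$. By Lemma~\ref{lem-graphs}(iv), the terms with $\spr(F)\le t$ cancel in $P_{G_0}-P_{G_1}$. There are constantly many other terms, so it suffices to prove
\begin{equation}\label{eq-goal}
\|\Delta_{G,F}\|_\Pi=O(4^{-d})\qquad\text{whenever }\spr(F)>t.
\end{equation}

Fix such an $F$. By convexity we may also fix $\iota$, and we use it to identify $[K]$ with the set of indices. For an index $i=(v_i,w_i)$ let $\ell_i=(1_{v_i},w_i)\in\Fb_2^V\oplus\Fb_2^E$. This is the coefficient vector of $X_i$ in the variables $(x,y)$. In the same variables, $\sum_{e\in W}\xi_e$ has coefficient vector $(\partial W,W)$.

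\begin{defn}
An index $i$ is \emph{$T$-close} to a set of indices $I$ if
\[
\ell_i\in(\partial W,W)+\operatorname{span}\{\ell_a:a\in I\}
\]
for some $W\subset F$ with $|W|\le T$. A set $S$ is \emph{$(k',T)$-covered} if all its elements are $T$-close to a single set $I\subset S$ with $|I|\le k'$. We call the elements of $I$ \emph{anchors}.
\end{defn}

\begin{lemma}\label{lem-cover}
Let $S$ be $(k,T)$-covered with anchors $I$, where $T\le t$. There is $F_0\subset F$ with $\spr(F_0)\le k(2T+1)$ such that $X_S$ is a function of $X_I$ and $(\xi_e)_{e\in F_0}$.
\end{lemma}
\begin{proof}
Choose a set $W_i$ as in the definition for each $i\in S$, and let $F_0=\bigcup_iW_i$. Then $X_S$ is determined as claimed.

By the girth bound, $W_i$ is a forest, so each of its components has at least two vertices of odd degree. All such vertices lie in $\{v_i\}\cup\{v_a:a\in I\}$. Each component thus contains $v_a$ for some anchor $a$, and we assign it to that anchor. The components assigned to $a$, over all $i$, form a connected graph of radius at most $T$ about $v_a$. Lemma~\ref{lem-spread} now bounds $\spr(F_0)$.
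\end{proof}

\begin{lemma}\label{lem-covered}
If $S$ is $(k,T_R)$-covered, the marginal of $\Delta_{G,F}$ on $\Gamma^S$ has $\ell_1$ norm $O(4^{-d})$.
\end{lemma}
\begin{proof}
Take $I$ and $F_0$ from Lemma~\ref{lem-cover}. A single edge has spread $2$, and $\spr(F)>t\ge k(2T_R+1)+2t_0$. Lemma~\ref{lem-spread} therefore gives $|F\setminus F_0|>t_0$.

The measure $\Delta_{G,F}$ is the image of the signed product measure that gives $\xi_e$ the law $\nu-\Unif(\Gamma)$ for $e\in F$ and makes all other variables uniform. Every Fourier coefficient of $\nu-\Unif(\Gamma)$ has modulus at most $\lambda$.

Fix $x$ and all $\xi_e$ with $e\notin F\setminus F_0$. Then $X_I$ is an affine function of the remaining variables. Each Fourier coefficient of its signed law is, up to sign, a product of $|F\setminus F_0|$ coefficients of $\nu-\Unif(\Gamma)$. By \eqref{eq-fourier} and \eqref{eq-tiny}, this signed law has norm at most $4^{-d}$. So does that of $X_S$, which is now a function of $X_I$. The measure on the variables that we fixed has norm at most $2^{|E|}$, and the claim follows.
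\end{proof}

\begin{lemma}\label{lem-uncovered}
If $S$ is not $(k,T_R)$-covered, then $X_S$ is scattered in model $F'$ for every $F'\subset F$.
\end{lemma}
\begin{proof}
Fix a partition $S=S_1\sqcup\dots\sqcup S_R$. Let $r$ be the least integer for which $S_{<r}\cup S_r$ is not $(rJ,T_r)$-covered. It exists because $k=RJ$. Then $S_{<r}$ is $((r-1)J,T_{r-1})$-covered. Let $I'$ be its anchors, and take $F_0$ from Lemma~\ref{lem-cover}.

By the choice of $r$, we can select $i_1,\dots,i_J\in S_{<r}\cup S_r$ in turn so that $i_l$ is not $T_r$-close to $I'\cup\{i_1,\dots,i_{l-1}\}$. As $T_r\ge T_{r-1}$, the set $I=\{i_1,\dots,i_J\}$ lies in $S_r$. Note that $|I'\cup I|\le k$.

Condition on $(\xi_e)_{e\in F_0}$. Consider a character of $(X_a)_{a\in I'\cup I}$, given by vectors $\alpha_a\in C^\perp$, with $\alpha_a\ne0$ for some $a\in I$. We claim that its conditional mean has modulus at most $\lambda^{t_0}$. Write
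\[
\sum_a\alpha_a\cdot X_a=\sum_v\mu_v\cdot x_v+\sum_e\beta_e\cdot\xi_e,
\quad\text{where}\quad
\beta_e=\sum_aw_{a,e}\alpha_a,\quad\mu_v=\sum_{a:\,v_a=v}\alpha_a+\sum_{e\ni v}\beta_e.
\]
The mean vanishes unless $\mu_v=0$ for all $v$ and $\beta_e=0$ for all $e\notin F$. Each $e\in F\setminus F_0$ with $\beta_e\ne0$ contributes a factor of modulus at most $\lambda$. So if the claim fails, those equalities hold and there are fewer than $t_0$ such edges.

In that case, choose a coordinate $c\in[d]$ in which some $\alpha_a$ with $a\in I$ equals $1$. Let
\[
I''=\{a:(\alpha_a)_c=1\},\qquad W=\{e:(\beta_e)_c=1\}\subset F.
\]
Reading the formulas for $\beta_e$ and $\mu_v$ in coordinate $c$ gives
\begin{equation}\label{eq-relation}
\sum_{a\in I''}\ell_a=(\partial W,W).
\end{equation}
Moreover, $\spr(F_0\cup W)\le k(2T_{r-1}+1)+2t_0=T_r/k\le t$. By Lemma~\ref{lem-spread} and the girth bound, $F_0\cup W$ is a forest, and its paths have length at most $T_r/k$. The subforest $W$ has at most $k$ vertices of odd degree, so it is an edge-disjoint union of at most $k$ paths. Hence $|W|\le T_r$. By \eqref{eq-relation}, the last $i_l$ that belongs to $I''$ is $T_r$-close to $I'\cup\{i_1,\dots,i_{l-1}\}$. This contradiction proves the claim.

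Under the conditioning, consider the signed measure $\operatorname{Law}(X_{I'},X_I)-\operatorname{Law}(X_{I'})\otimes\Unif(\Gamma^I)$. Its Fourier coefficients vanish when $\alpha_a=0$ for all $a\in I$, and the others are bounded by the claim. By \eqref{eq-fourier} and \eqref{eq-tiny}, its norm is at most $4^{-d}$. Finally, $X_{S_{<r}}$ is a function of $X_{I'}$ and the conditioned variables. Averaging over the latter gives the bound in Definition~\ref{def-scattered}.
\end{proof}

We now apply \eqref{eq-expand} to $\mu=\Delta_{G,F}$. If $S$ is $(k,T_R)$-covered, its term is $O(4^{-d})$ by Lemma~\ref{lem-covered} and \eqref{eq-crude}. Otherwise its term is at most
\[
\sum_{F'\subset F}\E_{X\sim P_{G,F'}}\E_\Qb\prod_{j\in S}|h_j^R(X_j)-1|=O(4^{-d}),
\]
by Lemmas~\ref{lem-uncovered} and~\ref{lem-adaptive}. This proves \eqref{eq-goal} and hence Proposition~\ref{prop-game}.\qed

\subsection{Proof of Items (1)--(3)}\label{sec-finish}

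Suppose that an algorithm as in Item (1) or (2) uses at most $N^{1-\gamma}$ bits. Sample $a_1,\dots,a_K$ under $\mathcal H_0$ or $\mathcal H_1$. Sample independent masks $U_j$, and put $Z_j=U_j+a_j$. The \emph{side} of $j$ is $A$ if $j$ is positive and $B$ otherwise. The stream has three parts.
\begin{enumerate}
\item For $j=1,\dots,K$, insert $[Z_j]$ into the side of $j$.
\item For $j=1,\dots,K$, cancel the mask $U_j$. For Item (1), insert $[U_j]$ into the opposite side. For Item (2), delete $[U_j]$ from the side of $j$.
\item Insert copies of the origin until both multisets have size $N$.
\end{enumerate}
Each multiset is listed in lexicographic order. The first two parts have expected length at most $K|C|(n+m)+2K2^{(1+\theta)d}=o(N)$. With probability $1-o(1)$ their length is at most $N$, and then the stream is valid.

For Item (2), the final multisets are $A^*$ and $B^*$. For Item (1), the difference of their histograms equals that of $A^*$ and $B^*$. By Kantorovich duality, $W_{1,\kappa}$ depends only on this difference. In both cases, Lemma~\ref{lem-gap} and \eqref{eq-eps} show that thresholding the output distinguishes $\mathcal H_0$ from $\mathcal H_1$ with advantage at least $\frac23-0.1-\frac13-o(1)\ge0.2$. Fix a random string for which the advantage is at least $0.2$.

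The holders of $Z_1,\dots,Z_K,U_1,\dots,U_K$ can simulate each pass in two rounds. Each processes their own part of the stream, and the holder of $U_K$ also processes the padding. Each writes down the memory state, the position in the stream and the current sizes of the two multisets. If the first two parts exceed length $N$, the players abort. The last message is the decision. Every message fits in $s_0$ bits, because
\[
s_0\ge\tfrac12N^{1-6\theta}\ge N^{1-\gamma}+O(\log N).
\]

Now change the $n$ copies from $G_0$ to $G_1$ one at a time. At each step, condition on the other $n-1$ copies. They add a fixed vector to each $Z_j$, which can be built into the protocol. What remains is the game of Definition~\ref{def-game}, with $x\sim P_{G_0}$ or $x\sim P_{G_1}$. By Proposition~\ref{prop-game}, the total advantage is $O(n4^{-d})=o(1)$. This contradiction proves Items (1) and (2).

A pooled estimator can be run in $p$ passes by storing all of its sums, which takes at most $2pw(\beta+\log_2N+3)$ bits. Item (3) therefore follows from Item (1) with $\gamma/2$ in place of $\gamma$.\qed

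\appendix

\section{Proof of Lemma~\ref{lem-graphs}}\label{app-graphs}

Parallel edges are allowed until Step 3. Given initial vertex colors $c_0$, \emph{color refinement} defines $c_{l+1}(v)$ to consist of $c_l(v)$ and the multiset of the colors $c_l$ at the other ends of the edges at $v$.

\medskip
\noindent{\bf Step 1: an unbalanced graph.} Fix an integer $\Lambda\ge2(t+1)/\epsilon$. A \emph{word} is a string over $\{0,\dots,t\}$ of length at most $t+1$ in which no letter $i$ is immediately followed by $i+1$. The graph $H$ has a class of $\Lambda^{t+1-|\omega|}$ vertices for each word $\omega$. For each word $\omega i$, split the class of $\omega$ into groups of size $\Lambda$, one for each vertex in the class of $\omega i$. Join that vertex to every member of its group by $\Lambda^i$ parallel edges.

The graph $H$ is bipartite by the parity of $|\omega|$. Since $\sum_{l\ge1}((t+1)/\Lambda)^l\le\epsilon$, the class of the empty word $\varnothing$ contains at least a $1-\epsilon$ fraction of the vertices.

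Let $\omega*i$ be $\omega$ with its last letter removed if that letter is $i-1$, and let it be $\omega i$ otherwise. If $|\omega|\le t$, a vertex of class $\omega$ has exactly $\Lambda^i$ edges to the class $\omega*i$ for each $i\in\{0,\dots,t\}$, and also for $i=t+1$ when $\omega$ ends in $t$. It has no other edges.

Start color refinement on $H$ from a constant color. The colors then depend only on the class. We claim that if $a$ is a letter and $a\omega$ is a word, then
\begin{equation}\label{eq-colors}
c_l(\omega)=c_l(a\omega)\qquad\text{whenever }a+l\le t\text{ and }|\omega|+l\le t.
\end{equation}
We use induction on $l$; the case $l=0$ is trivial. Let $l\ge1$, so that $|a\omega|\le t$ and $a<t$. The same values of $i$ then occur at $\omega$ and at $a\omega$. For each of them $(a\omega)*i=a(\omega*i)$, except when $\omega=\varnothing$ and $i=a+1$. In that case the two neighboring classes are the one-letter word $a+1$ and $\varnothing$. In every case the neighboring classes form a pair to which \eqref{eq-colors} applies with $l-1$. This proves the claim. In particular, $c_t(\varnothing)=c_t(0)$.

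\medskip
\noindent{\bf Step 2: two signed graphs.} Both graphs have vertex set $V(H)\times\{+,-\}$. In $G_1$, each edge $uv$ of $H$ gives the edges $(u,+)(v,-)$ and $(u,-)(v,+)$. The graph $G_0$ is the same, except that an edge $uv$ between the classes $\varnothing$ and $0$ gives the edges $(u,+)(u,-)$ and $(v,+)(v,-)$.

The edges $(u,+)(u,-)$ with $u$ of class $\varnothing$ give (ii). The set $V^*$ of vertices $(v,\sigma)$ with $v$ of class $\omega$ and $\sigma=(-1)^{|\omega|}$ gives (iii).

Start color refinement from the signs. The endpoints of a modified edge have the same color $c_t$ in $H$. Induction on $l\le t$ then shows that the color of $(v,\sigma)$ after $l$ steps is the same function of $(\sigma,c_l(v))$ in both graphs. So each color occurs equally often in $G_0$ and $G_1$ after $t$ steps.

\medskip
\noindent{\bf Step 3: girth.} Replace each graph $(V,E)$ by its cover on $V\times\Fb_2^E$. This has an edge from $(u,w)$ to $(v,w+1_e)$ for every $w$ and every edge $e=uv$ with $u$ positive. The replacement preserves (ii), (iii), and the equality of the numbers of vertices, edges and colors.

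A cycle in the cover projects to a closed non-backtracking walk that uses every edge an even number of times. The edges used contain a cycle, so the girth at least doubles. Repeating the construction equally often for both graphs gives (i).

\medskip
\noindent{\bf Step 4: subgraph counts.} By induction on the height, the number of homomorphisms from a rooted signed tree of height at most $t$ that send the root to $v$ depends only on the color of $v$ after $t$ steps (see also \cite{Dvo10}). Hence $\hom(\Phi,G_0)=\hom(\Phi,G_1)$ for every forest $\Phi$ with $\spr(\Phi)\le t$.

We show by induction on $|V(\Phi)|$ that the numbers $\operatorname{inj}(\Phi,G_\sigma)$ of injective homomorphisms agree whenever $\spr(\Phi)\le t$. If $\Phi$ has a cycle, both are zero by Lemma~\ref{lem-spread} and (i). If $\Phi$ is a forest, use the identity
\[
\hom(\Phi,G)=\sum_{\mathcal P}\operatorname{inj}(\Phi/\mathcal P,G).
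\]
Here $\mathcal P$ ranges over partitions of $V(\Phi)$ into blocks of constant sign, and parallel edges in the quotient are merged. Every proper quotient has fewer vertices and, by Lemma~\ref{lem-spread}, has spread at most $t$. This completes the induction. Dividing by the number of automorphisms of $\Phi$ gives (iv).\qed

\section{Preliminary results}

\subsection{Preliminary results on spread}

\begin{lemma}\label{lem-spread}
Spread is subadditive under unions and does not increase under homomorphic images. A graph of spread at most $t$ that has a cycle has one of length less than $2t$.
\end{lemma}
\begin{proof}
Suppose a connected graph is a union of connected subgraphs $Q_i$. A shortest path contains at most $\operatorname{diam}Q_i+1$ vertices of $Q_i$, so it has at most $\sum_i(\operatorname{diam}Q_i+1)$ vertices. This gives subadditivity. It also gives the second claim, since the image of a connected graph has no larger diameter. Finally, a shortest cycle in a component $Q$ has length at most $2\operatorname{diam}Q+1$.
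\end{proof}

\subsection{Preliminary results on masks}

\begin{lemma}\label{lem-mask}
Let $Y=(Y_0,\dots,Y_m)$ be uniform on $\Gamma^{m+1}$, let $U$ be an independent mask, and put $Z=U+\hist(Y)$. Let $\mathcal R$ be an event determined by $(U,Z)$ with $\Pb(\mathcal R)\ge e^{-2L}$, and write $\Pb'=\Pb(\cdot\mid\mathcal R)$. For $O=U$ and for $O=Z$,
\[
\E'\big\|\Pb'_{Y_0\mid O}-\Unif(\Gamma)\big\|_1\le\sqrt{2\delta},\qquad\delta=\frac{4L}{m+1}+2^{-\theta d}.
\]
\end{lemma}
\begin{proof}
Let $\rho=\Pb(Y\mid O)/\Pb(Y)$. Then
\begin{equation}\label{eq-kl}
\E'\KL\big(\Pb'_{Y\mid O}\,\|\,\Pb_Y\big)=\E'\KL\big(\Pb'_{Y\mid O}\,\|\,\Pb_{Y\mid O}\big)+\E'\ln\rho\le2L+(2L+\ln\E\rho).
\end{equation}
The first term is bounded by the chain rule and $\KL(\Pb'\|\Pb)\le2L$. The second is bounded by Jensen's inequality and $\Pb'\le e^{2L}\Pb$.

If $O=U$, then $\rho=1$. Suppose $O=Z$. Writing $|z|=\sum_xz(x)$, we have
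\[
\Pb(Z=z\mid Y)=(1-\varrho)^{|\Gamma|}\varrho^{|z|-m-1}\,\mathbf 1_{\{\hist(Y)\le z\}}.
\]
Thus $\rho=1/\pi(Z)$, where $\pi(z)=\Pb(\hist(Y)\le z)$, and
\[
\E\rho=\sum_{z:\,\pi(z)>0}(1-\varrho)^{|\Gamma|}\varrho^{|z|-m-1}\le\varrho^{-m-1}.
\]
In both cases \eqref{eq-kl} is at most $(m+1)\delta$.

The pair $(U,Z)$ depends on $Y$ only through its histogram. So $Y$ remains exchangeable given $O$ and $\mathcal R$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence $\E'\KL(\Pb'_{Y_0\mid O}\|\Unif(\Gamma))\le\delta$. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

\begin{thebibliography}{KMNT20}
\small
\bibitem[ACB17]{ACB17} M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.
\bibitem[ADIW09]{ADIW09} A. Andoni, K. Do Ba, P. Indyk and D. Woodruff. Efficient sketches for earth-mover distance, with applications. FOCS, 2009.
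\bibitem[AG\v S12]{AGS12} G. Arzhantseva, E. Guentner and J. \v Spakula. Coarse non-amenability and coarse embeddings. \emph{Geom. Funct. Anal.}, 2012.
\bibitem[AIK08]{AIK08} A. Andoni, P. Indyk and R. Krauthgamer. Earth mover distance over high-dimensional spaces. SODA, 2008.
\bibitem[CCJ+23]{CCJ23} X. Chen, V. Cohen-Addad, R. Jayaram, A. Levi and E. Waingarten. Streaming Euclidean MST to a constant factor. STOC, 2023.
\bibitem[Cha02]{Cha02} M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.
\bibitem[CJK+22]{CJK22} A. Czumaj, S. Jiang, R. Krauthgamer, P. Vesel\'y and M. Yang. Streaming facility location in high dimension via geometric hashing. FOCS, 2022.
\bibitem[CJLW22]{CJLW22} X. Chen, R. Jayaram, A. Levi and E. Waingarten. New streaming algorithms for high dimensional EMD and MST. STOC, 2022.
\bibitem[Dvo10]{Dvo10} Z. Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 2010.
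\bibitem[FW26]{FW26} Y. Feng and D. Woodruff. Fast approximate $\ell_p$ Chamfer distance via lopsided embeddings and structured JL. arXiv:2611.11151.
\bibitem[GH26]{GH26} J. Giliberti and M. Hajiaghayi. On Euclidean diameter in dynamic streams. arXiv:2611.33139.
\bibitem[HLY19]{HLY19} K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.
\bibitem[Ind04]{Ind04} P. Indyk. Algorithms for dynamic geometric problems over data streams. STOC, 2004.
\bibitem[KMNT20]{KMNT20} M. Kapralov, S. Mitrovi\'c, A. Norouzi-Fard and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA, 2020.
\bibitem[KMW16]{KMW16} F. Kuhn, T. Moscibroda and R. Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM}, 2016.
\bibitem[KN06]{KN06} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 2006.
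\bibitem[KPSW25]{KPSW25} S. Khanna, A. Padaki, K. Singal and E. Waingarten. A polynomial space lower bound for diameter estimation in dynamic streams. FOCS, 2025.
\bibitem[KSKW15]{KSKW15} M. Kusner, Y. Sun, N. Kolkin and K. Weinberger. From word embeddings to document distances. ICML, 2015.
\bibitem[Ost12]{Ost12} M. Ostrovskii. Low-distortion embeddings of graphs with large girth. \emph{J. Funct. Anal.}, 2012.
\bibitem[PSW26]{PSW26} A. Padaki, K. Singal and E. Waingarten. A near-optimal space lower bound for Euclidean diameter estimation in dynamic streams. arXiv:2609.19089.
\bibitem[VG23]{VG23} T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{JMLR}, 2023.
\bibitem[ZKR+17]{ZKR17} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov and A. Smola. Deep sets. NeurIPS, 2017.
\end{thebibliography}
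\end{document}
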